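\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Rk}{Rk}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title{Generalized matrix weights beyond the Gilbert--Varshamov bound for universal security with short packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear coset coding gives universal security at full rate on wire-tap networks only when the packet length $m$ is at least the number $n$ of packets. For $n>m$ some information leaks, and generalized matrix weights measure how much. For all $m$, all $n$ and all prime powers $q>n$, we construct an explicit chain of $\F_q$-linear codes, one of each dimension, and we bound all their generalized matrix weights. The bound is never weaker than the Gilbert--Varshamov bound and can be far stronger. For $m<n\le 2m$, $0<t<n$ and every $q\ge3$, the codes carry a message of $n-t$ packets so that any $t$ wire-tapped links reveal at most $\min\{t,n-t,n-m\}$ symbols. Every code that is linear over $\F_{q^m}$ reveals at least $m$ symbols, and for $t=\lfloor n/2\rfloor$ a random linear code reveals about $n/2$. We also prove a converse for codes that must keep their guarantees over all extensions of $\F_q$ of degree coprime to $m$, as ours do. Under this requirement, if $m$ is prime and $n<2m$, our bound is the exact optimum for every dimension and every number of wire-tapped links. The optimum over a single fixed field remains open in general.
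\end{abstract}

\section{Introduction}

In linear network coding \cite{ahlswede,li}, nodes forward linear combinations of packets with coefficients in a finite field $\F_q$. Protection against an adversary who wire-taps some of the links was introduced in \cite{cai}. Silva and Kschischang \cite{silva} showed that the source alone can provide it, whatever the network code: with $n$ packets of length $m\ge n$, a message of $n-t$ packets can be hidden from any $t$ links. This is called universal security. No longer message can be hidden, so we refer to $n-t$ packets as full rate.

The information revealed by an arbitrary number of links was determined in \cite{kurihara} for codes that are linear over $\F_{q^m}$. Mart\'inez-Pe\~nas and Matsumoto \cite{mpm,mpm-long} did the same for all $\F_q$-linear codes, by means of generalized matrix weights (GMWs) and relative dimension/rank support profiles (RDRPs). They also found the optimal first weight for all parameters, including the case $n>m$ of short packets. In that case perfect secrecy costs $nt$ symbols instead of $mt$, and it is impossible for $t\ge m$. At higher rates the leakage is governed by the higher weights, whose optimal values are not known.

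Higher weights for $n>m$ have been studied for $\F_{q^m}$-linear codes in \cite{reducible,marino,giannoni}. Such codes leak whole packets. For $\F_q$-linear codes the problem is that of constructing unbalanced dimension expanders, and explicit lossless ones were given in \cite{grx}. The benchmark is the bound of Gilbert--Varshamov type obtained by counting, see Subsection \ref{subsec gv}. At full rate it allows a leakage of $\sqrt{t(n-t)}$ symbols. Reineke \cite{reineke} showed that this bound is exact over algebraically closed fields, under a mild condition on the dimension. Jezernik and Reineke \cite{jezernik} reached it asymptotically for balanced expanders over finite fields. For $t/n$ bounded away from $0$ and $1$, we know of no earlier linear code, explicit or not, that leaks $o(n)$ symbols at full rate, even when $n=m+1$.

In this work, we show that over finite fields one can do much better than the Gilbert--Varshamov bound. Define
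\begin{equation}\label{eq w}
w(\mu)=\sum_{i=0}^{\mu-1}\left(\left\lfloor\frac{n-1-i}{m}\right\rfloor-\left\lfloor\frac{i}{m}\right\rfloor\right),
\end{equation}
which equals $\min\{\mu,n-\mu,n-m\}$ when $m\le n\le2m$. For all $m$ and $n$ and all $q>n$, we give an explicit scheme for messages of $n-t$ packets in which any $\mu$ links reveal at most
\begin{equation}\label{eq intro}
m\max\{\mu-t,0\}+\left\lfloor\frac{w(\mu)}{|\mu-t|+1}\right\rfloor
\end{equation}
symbols. The first term is unavoidable for every packet length. In particular, packets that are $j\le m$ symbols too short cost at most $j$ symbols of leakage at full rate, however large the network is. If $m$ is prime and $n<2m$, we prove that (\ref{eq intro}) is exactly optimal among guarantees that persist over all extensions of $\F_q$ of degree coprime to $m$.

The codes come from duals of linearized Reed--Solomon codes \cite{lrs}, by applying a different power of the Frobenius map to each block. Their analysis transfers the folded Wronskian method of \cite{gk,fss} to skew polynomial rings, with a root count in the manner of \cite{lam}. The closest earlier construction is \cite{grx}, which combines linearized polynomials with subspace designs. A commutative version of the automorphism that we use appears in \cite{pratihar}. The converse computes an intersection number modulo $m$, an idea that goes back to the parity arguments of Hopf \cite{hopf} and Behrend \cite{behrend}.

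Section II contains preliminaries. In Section III, we construct the codes and prove the main inequality. In Section IV, we derive their security performance on noiseless and noisy networks. In Section V, we prove the converse. In Section VI, we compare with earlier codes and with random codes, and we show that the converse fails for a single fixed field.

\section{Coset coding schemes and information leakage}

\subsection{Notation}

We fix positive integers $m$ and $n$, and set $\lambda=\lceil n/m\rceil$. We write $a^+=\max\{a,0\}$. A linear code is a subspace $\cD\subseteq\F^{m\times n}$, where $\F$ is a field, and dimensions are over $\F$ unless indicated. The dual $\cD^\perp$ is taken for the product ${\rm Trace}(CD^T)$. The minimum rank of a nonzero codeword is $d_R(\cD)$. The Singleton bound \cite{delsarte} reads
\begin{equation}\label{eq singleton}
\dim(\cD)\le\max\{m,n\}\left(\min\{m,n\}-d_R(\cD)+1\right).
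\end{equation}
Codes attaining it are called maximum rank distance (MRD) codes. Over finite fields they exist for all parameters \cite{delsarte,gabidulin}.

\subsection{Measuring information leakage}

A source sends the columns of $C\in\F_q^{m\times n}$ as packets. An adversary on $\mu$ links observes $CB^T$, for some $B\in\F_q^{\mu\times n}$ unknown to the source. Given linear codes $\cC_2\subsetneq\cC_1$, the message is a uniformly distributed coset in $\cC_1/\cC_2$, and $C$ is uniform in that coset.

\begin{definition}[\textbf{RDRPs and GMWs \cite{mpm}}]
For a subspace $\cL\subseteq\F^n$, let $\cV_\cL=\{V\in\F^{m\times n}\mid\Row(V)\subseteq\cL\}$. For a linear code $\cD$, its RDRP (relative to the zero code) and its GMWs are
\[
K_{M,\mu}(\cD)=\max_{\dim(\cL)=\mu}\dim(\cD\cap\cV_\cL),\qquad
d_{M,r}(\cD)=\min\{\mu\mid K_{M,\mu}(\cD)\ge r\}.
\]
\end{definition}

By \cite[Proposition 4]{mpm}, the mutual information between the message and $CB^T$, counted in symbols of $\F_q$, is
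\[
\dim(\cC_2^\perp\cap\cV_\cL)-\dim(\cC_1^\perp\cap\cV_\cL),\qquad\cL=\Row(B).
\]
Thus $\mu$ links reveal at most $K_{M,\mu}(\cC_2^\perp)$ symbols. On a noiseless network one takes $\cC_1=\F_q^{m\times n}$. The scheme is then determined by $\cD=\cC_2^\perp$, the message has $\ell=\dim(\cD)$ symbols, and the worst case leakage is exactly $K_{M,\mu}(\cD)$.

Let $\dim(\cD)=\ell$ and $\dim(\cL)=\mu$. Since $\cD^\perp\cap\cV_{\cL^\perp}=(\cD+\cV_\cL)^\perp$, the numbers $r=\dim(\cD\cap\cV_\cL)$ and $r'=\dim(\cD^\perp\cap\cV_{\cL^\perp})$ satisfy
\begin{equation}\label{eq duality}
r'=r-\ell+m(n-\mu).
\end{equation}

\subsection{Two counting functions}

Our bounds compare $w(\mu)$ with the following quantity.

\begin{definition}
For integers $a,b\ge0$, let $\Delta(a,b)$ be the number of pairs $(i,j)$ with $0\le i<a$, $0\le j<b$ and $i\equiv j\pmod m$. For $0\le\ell\le mn$ and $0\le\mu\le n$, let $\kappa(\ell,\mu)$ be the largest integer $r\ge0$ for which the integer $r'$ given by (\ref{eq duality}) satisfies
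\[
r'\ge0\quad\textrm{and}\quad\Delta(r,r')\le w(\mu).
\]
\end{definition}

\begin{lemma}\label{lemma counting}
The following hold:
\begin{enumerate}
\item $w(\mu)$ is the number of pairs $(i,j)$ with $0\le i<\mu$, $0\le j<n-\mu$ and $m\mid i+j+1$. Hence $w(\mu)=w(n-\mu)$, and $w(\mu)<m$ implies $\min\{\mu,n-\mu\}<m$.
\item $w(\mu)\le(\lambda-1)\mu$. If $m\le n\le2m$, then $w(\mu)=\min\{\mu,n-\mu,n-m\}$.
\item $m\,w(\mu)\le\mu(n-\mu)$ and $m\,\Delta(a,b)\ge ab$.
\item $\kappa(m(n-t),\mu)$ is at most the number in (\ref{eq intro}), with equality if $w(\mu)<m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reversing the order of the first terms in (\ref{eq w}) gives $w(\mu)=\sum_{i<\mu}(\lfloor(i+n-\mu)/m\rfloor-\lfloor i/m\rfloor)$. The $i$-th summand counts the multiples of $m$ among $i+1,\ldots,i+n-\mu$. An $m\times m$ square contains $m$ of the counted pairs, and item 1 follows.

Each summand in (\ref{eq w}) is at most $\lambda-1$. If $m\le n\le2m$, only $i+j+1=m$ can occur, and it occurs $\min\{\mu,m\}-(m-n+\mu)^+=\min\{\mu,n-\mu,n-m\}$ times. This is item 2.

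In both counts, a strip of $m$ consecutive rows or columns contributes exactly a fraction $1/m$ of its cells. So for item 3 it suffices to consider a rectangle with sides $a,b<m$. There the counts are $(a+b-m)^+\le ab/m$ and $\min\{a,b\}\ge ab/m$, respectively.

If $\ell=m(n-t)$, then $r-r'=m(\mu-t)$. With $a=\min\{r,r'\}$, we get $r=m(\mu-t)^++a$ and $\Delta(r,r')=\Delta(a,a)+a|\mu-t|$. Now $\Delta(a,a)\ge a$, with equality if $a\le m$. This gives item 4.
\end{proof}

\section{A chain of linear codes for all packet lengths}

\subsection{Definition of the codes}

Let $\E/\F$ be a cyclic Galois extension of degree $m$, with generator $\sigma$, norm $N$ and basis $\alpha_0,\ldots,\alpha_{m-1}$. Fix $\gamma\in\E^*$, and let $o$ be the multiplicative order of $N(\gamma)$. Throughout this section we assume that
\[
o\ge\lambda.
\]
The main example is $\E=\F_{q^m}$ with $\sigma(x)=x^q$ and $\gamma$ primitive, where $o=q-1$.

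Let $R=\E[z;\sigma]$ be the skew polynomial ring, in which $za=\sigma(a)z$ for $a\in\E$. It acts on $\E$ by $f(x)=\sum_la_l\sigma^l(x)$, for $f=\sum_la_lz^l$. The rules
\[
\tau(a)=\sigma(a)\quad(a\in\E),\qquad\tau(z)=\gamma z
\]
respect the relation $za=\sigma(a)z$, so they define an $\F$-algebra automorphism $\tau$ of $R$. On monomials,
\begin{equation}\label{eq tau}
\tau(az^l)=\theta_l(a)z^l,\quad\textrm{where}\quad\theta_l(a)=\gamma_l\sigma(a),\quad\gamma_l=\gamma\sigma(\gamma)\cdots\sigma^{l-1}(\gamma).
\end{equation}
Observe that $N(\gamma_l)=N(\gamma)^l$.

Put $e_{lm+a}=\alpha_az^l$, for $l\ge0$ and $0\le a<m$. We identify $\F^n$ with the $\F$-span of $e_0,\ldots,e_{n-1}$, whose elements have degree less than $\lambda$. We identify columns in $\F^m$ with elements of $\E$ through the basis $\alpha_0,\ldots,\alpha_{m-1}$.

\begin{definition}[\textbf{The codes $\cD_\ell$}]\label{def codes}
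For $D\in\F^{m\times n}$ with columns $d_0,\ldots,d_{n-1}\in\E$, and for $j\in\mathbb{Z}$, let
\[
S_j(D)=\sum_{b=0}^{n-1}\tau^j(e_b)(d_b)\in\E.
\]
Write $S_j(D)=\sum_{a=0}^{m-1}s_{jm+a}(D)\alpha_a$, where the $s_b$ are $\F$-linear forms. For $0\le\ell\le mn$, let
\[
\cD_\ell=\{D\in\F^{m\times n}\mid s_b(D)=0\textrm{ for }0\le b<mn-\ell\}.
\]
\end{definition}

\begin{remark}
By (\ref{eq tau}), $S_j(D)=\sum_{l,a}\theta_l^j(\alpha_a)\,\sigma^l(d_{lm+a})$. The coefficients $\theta_l^j(\alpha_a)$, for $0\le j<t$, form the generator matrix of a linearized Reed--Solomon code \cite{lrs}. Hence $D\in\cD_{m(n-t)}$ if, and only if, applying $\sigma^l$ to the $l$-th block of columns of $D$, for each $l$, gives a word of the dual of that code. For $n\le m$ there is one block and we recover Gabidulin codes. For $n>m$ the maps $\sigma^l$ are essential, see Proposition \ref{prop extension linear}.
\end{remark}

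\subsection{A Wronskian over the skew polynomial ring}

For $c\in\E^*$, let $P_c$ be $\E$ seen as a left $R$-module, where $\E$ acts by multiplication and $z\cdot x=c\sigma(x)$. Every left $R$-module of dimension one over $\E$ on which $z$ does not act as zero is isomorphic to some $P_c$.

\begin{lemma}\label{lemma modules}
Let $M$ be a left $R$-module of finite dimension over $\E$, and let $M'$ be a quotient of $M$ on which $z$ acts nilpotently. If $c_1,\ldots,c_h\in\E^*$ have distinct norms, then
\[
\sum_{i=1}^h\dim\Hom_R(M,P_{c_i})\le\dim_\E(M)-\dim_\E(M').
\]
In particular, $\sum_i\dim\{x\in P_{c_i}\mid f\cdot x=0\}\le\deg(f)$ for every nonzero $f\in R$.
\end{lemma}
\begin{proof}
Each $P_c$ is simple. Its endomorphisms are the multiplications by elements fixed by $\sigma$, so they form the field $\F$. By left exactness of $\Hom$, the dimension of $\Hom_R(M,P_c)$ is at most the multiplicity of $P_c$ as a composition factor of $M$.

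The element $z^m$ acts on $P_c$ as the nonzero scalar $N(c)$. Hence the $P_{c_i}$ are pairwise non-isomorphic, and none is a composition factor of $M'$. Their multiplicities therefore add up to at most $\dim_\E(M)-\dim_\E(M')$. For the last claim, take $M=R/Rf$ and $M'=0$.
\end{proof}

Given a basis $v_1,\ldots,v_\mu$ of a nonzero subspace $\cL\subseteq\F^n\subseteq R$, its Wronskian is the matrix
\[
W=\left(\tau^j(v_k)\right)_{0\le j<\mu,\ 1\le k\le\mu}\in R^{\mu\times\mu}.
\]

\begin{lemma}\label{lemma independent}
The rows of $W$ are left linearly independent over $R$.
\end{lemma}
\begin{proof}
Otherwise there are $u_0,\ldots,u_{\mu-1}\in R$, not all zero, with $\sum_ju_j\tau^j(v)=0$ for all $v\in\cL$. Let $\delta$ be their largest degree, and write $u_j=z^\delta a_j+(\textrm{terms of lower degree})$, with $a_j\in\E$. Then $f=\sum_ja_jz^j$ is nonzero and has degree less than $\mu$.

For $0\le l<\lambda$, let $\cL_l\subseteq\E$ consist of the coefficients of $z^l$ in the elements of $\cL$ of degree at most $l$. Then $\sum_l\dim(\cL_l)=\mu$. If $v\in\cL$ has degree at most $l$ and coefficient $x$ at $z^l$, the term of degree $\delta+l$ in $\sum_ju_j\tau^j(v)$ is
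\[
z^\delta\Big(\sum_ja_j\theta_l^j(x)\Big)z^l.
\]
It vanishes, so $f\cdot x=0$ in $P_{\gamma_l}$ for all $x\in\cL_l$. The norms of $\gamma_0,\ldots,\gamma_{\lambda-1}$ are distinct, since $o\ge\lambda$. Lemma \ref{lemma modules} gives $\mu\le\deg(f)$, a contradiction.
\end{proof}

\begin{proposition}\label{prop windows}
Let $\cL\subseteq\F^n$ have dimension $\mu\ge1$. For $i\in\mathbb{Z}$, let
\[
\cK_i=\{D\in\cV_\cL\mid S_i(D)=S_{i+1}(D)=\cdots=S_{i+\mu-1}(D)=0\}.
\]
If $I$ is a set of at most $o$ consecutive integers, then $\sum_{i\in I}\dim(\cK_i)\le w(\mu)$.
\end{proposition}
\begin{proof}
Consider the left module $M=R^{1\times\mu}/R^{1\times\mu}W$. A change of basis of $\cL$ multiplies $W$ on the right by an invertible matrix over $\F$. Thus $M$ depends only on $\cL$, up to isomorphism.

First choose a basis whose last nonzero coordinates in $\F^n$ are in distinct positions. The degrees $\delta_k=\deg(v_k)$ then satisfy $\sum_k\delta_k\le\sum_{i<\mu}\lfloor(n-1-i)/m\rfloor$. Let $R_{<h}$ be the space of polynomials of degree less than $h$. By Lemma \ref{lemma independent}, $u\mapsto uW$ is an injective left $\E$-linear map from $(R_{<h})^\mu$ to $\bigoplus_kR_{<h+\delta_k}$. So the image of the latter space in $M$ has dimension at most $\sum_k\delta_k$ over $\E$. These images increase with $h$ and exhaust $M$. Therefore
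\begin{equation}\label{eq upper}
\dim_\E(M)\le\sum_{i<\mu}\left\lfloor(n-1-i)/m\right\rfloor.
\end{equation}

Next choose a basis whose first nonzero coordinates are in distinct positions. Then $v_k\in Rz^{\epsilon_k}$, where $\sum_k\epsilon_k\ge\sum_{i<\mu}\lfloor i/m\rfloor$. Each $Rz^{\epsilon_k}$ is a two-sided ideal preserved by $\tau$. Hence $M'=\bigoplus_kR/Rz^{\epsilon_k}$ is a quotient of $M$ on which $z$ acts nilpotently, and
\begin{equation}\label{eq lower}
\dim_\E(M')\ge\sum_{i<\mu}\lfloor i/m\rfloor.
\end{equation}

Finally, let $B\in\F^{\mu\times n}$ have rows $v_1,\ldots,v_\mu$. Every $D\in\cV_\cL$ is uniquely $XB$, where $X$ has columns $x_1,\ldots,x_\mu\in\E$. By $\F$-bilinearity,
\[
S_{i+j}(D)=\sum_{k=1}^\mu\tau^i(\tau^j(v_k))(x_k).
\]
Let $T_i$ be $\E$ with the action $f\cdot x=\tau^i(f)(x)$. The last formula identifies $\cK_i$ with $\{x\in T_i^\mu\mid Wx=0\}$, that is, with $\Hom_R(M,T_i)$. The module $T_i$ has dimension one over $\E$. Since $\tau(z^m)=N(\gamma)z^m$, the element $z^m$ acts on it as $N(\gamma)^i$. So $T_i\cong P_c$ with $N(c)=N(\gamma)^i$, and these norms are distinct for $i\in I$. The result follows from Lemma \ref{lemma modules}, (\ref{eq upper}) and (\ref{eq lower}).
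\end{proof}

\subsection{The main inequality}

\begin{theorem}[\textbf{Bound on the RDRP}]\label{theorem main}
Assume that $o\ge\lambda$. Then $\dim(\cD_\ell)=\ell$ for all $\ell$, and $K_{M,t}(\cD_{m(n-t)})\le w(t)$ for $0\le t\le n$.

Assume moreover that $o\ge n$ or $o>w(\mu)$. Then, for all $\ell$ and every $\cL\subseteq\F^n$ of dimension $\mu$,
\begin{equation}\label{eq main}
\Delta\left(\dim(\cD_\ell\cap\cV_\cL),\ \dim(\cD_\ell^\perp\cap\cV_{\cL^\perp})\right)\le w(\mu).
\end{equation}
Under the same assumptions, $K_{M,\mu}(\cD_\ell)\le\kappa(\ell,\mu)$ and $K_{M,\mu}(\cD_\ell^\perp)\le\kappa(mn-\ell,\mu)$.
\end{theorem}
\begin{proof}
Proposition \ref{prop windows} for $\cL=\F^n$ gives $\cD_0=\cK_0=\{0\}$, since $w(n)=0$. Thus $s_0,\ldots,s_{mn-1}$ are independent, and $\dim(\cD_\ell)=\ell$. If $\dim(\cL)=t\ge1$, then $\cD_{m(n-t)}\cap\cV_\cL=\cK_0$, which has dimension at most $w(t)$.

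Let $r$ and $r'$ be the two dimensions in (\ref{eq main}). We may assume that both are positive. The space $\cK_i$ is cut out of $\cV_\cL$ by the forms $s_b$ with $mi\le b<mi+m\mu$. Those with $0\le b<mn-\ell$ vanish on $\cD_\ell$. By (\ref{eq duality}), $mn-\ell=m\mu+r'-r$, so at most $(-mi)^++(mi+r-r')^+$ forms remain. Hence
\[
\dim(\cK_i)\ge\left(r-(-mi)^+-(mi+r-r')^+\right)^+=:\Delta_i.
\]
Now $\Delta_i$ is the number of integers $a$ with $0\le a<r$ and $0\le a+mi<r'$. Therefore $\sum_i\Delta_i=\Delta(r,r')$.

The set $I=\{i\mid\Delta_i>0\}=\{i\mid-r<mi<r'\}$ consists of consecutive integers. We claim that $\#I\le o$. If $o\ge n$, this follows from $r\le m\mu$ and $r'\le m(n-\mu)$. If $o>w(\mu)$ and $\#I>o$, then Proposition \ref{prop windows}, applied to $o$ consecutive elements of $I$, gives $o\le w(\mu)$, which is false. So Proposition \ref{prop windows} applies to $I$ and yields (\ref{eq main}).

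The bound for $\cD_\ell$ now follows from the definition of $\kappa$. For $\cD_\ell^\perp$, apply (\ref{eq main}) to $\cL^\perp$, and use $w(n-\mu)=w(\mu)$ and the symmetry of $\Delta$.
\end{proof}

\section{Universal security performance of the new codes}

From now on, $\cD_\ell$ is defined over $\F_q$ by a primitive element $\gamma\in\F_{q^m}$, so that $o=q-1$.

\subsection{Noiseless networks}

\begin{theorem}[\textbf{Worst case information leakage}]\label{theorem leakage}
Let $0\le t<n$, and consider the scheme determined by $\cD=\cD_{m(n-t)}$, whose messages have $n-t$ packets.
\begin{enumerate}
\item If $q>\lambda$, any $t$ links reveal at most $w(t)$ symbols. In particular, if $m<n\le2m$ and $q\ge3$, they reveal at most $\min\{t,n-t,n-m\}$ symbols.
\item If $q>n$, then for $0\le\mu\le n$ and $1\le r\le m(n-t)$,
\[
K_{M,\mu}(\cD)\le m(\mu-t)^++\left\lfloor\frac{w(\mu)}{|\mu-t|+1}\right\rfloor,\qquad d_{M,r}(\cD)\ge\frac{r(t+1)}{r+\lambda-1}.
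\]
\item If $q>n$, $n=\lambda m$ and $t=\lambda h$ for an integer $h$, then $\cD$ is an MRD code, and $h$ links reveal nothing.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 and the first bound in item 2 follow from Theorem \ref{theorem main} and Lemma \ref{lemma counting}. Let $\mu=d_{M,r}(\cD)$. The second bound is clear if $\mu\ge t+1$. Otherwise the first bound gives $r(t-\mu+1)\le w(\mu)\le(\lambda-1)\mu$, which rearranges to the second. In item 3, the case $r=1$ gives $d_R(\cD)\ge h+1$. Since $\dim(\cD)=n(m-h)$, equality holds in (\ref{eq singleton}).
\end{proof}

Thus, when $m$ divides $n$, the schemes in item 3 have the optimal perfect secrecy threshold of \cite[Theorem 4]{mpm}, and item 2 controls their leakage above that threshold.

\subsection{Networks with errors and erasures}

A sink suffers $e$ errors and $\rho$ erasures if it receives $CA^T+Z$, where $\Rk(Z)=e$, $\Rk(A)=n-\rho$, and $A$ is known to the sink. Since the codes $\cD_\ell$ are nested, they cover this case too.

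\begin{corollary}
Let $q>n$ and $0\le k_2<k_1\le n$. The pair $\cC_2=\cD_{mk_2}\subsetneq\cC_1=\cD_{mk_1}$ carries $k_1-k_2$ packets, and:
\begin{enumerate}
\item Any $\mu\le k_2$ links reveal at most $\lfloor w(\mu)/(k_2-\mu+1)\rfloor$ symbols.
\item With $\rho\le n-k_1$ erasures and no errors, the sink determines the message up to an affine space of dimension at most $\lfloor w(\rho)/(n-k_1-\rho+1)\rfloor$.
\item If $\lambda(2e+\rho)\le n-k_1$, the sink determines the message uniquely.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 is Theorem \ref{theorem main} for $\cC_2^\perp$, combined with Lemma \ref{lemma counting}. Two matrices have the same product with $A^T$ exactly when their difference lies in $\cV_\cL$, where $\cL=\Row(A)^\perp$ has dimension $\rho$. So item 2 is the bound on $K_{M,\rho}(\cC_1)$. In item 3, Theorem \ref{theorem leakage} gives $d_R(\cC_1)>2e+\rho$. Two codewords compatible with the received matrix differ by a matrix of rank at most $2e+\rho$, so they are equal.
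\end{proof}

\section{Optimality over extensions of coprime degree}

A scheme described by matrices over $\F_q$ can be used unchanged on a network over $\F_{q^s}$. Gabidulin codes with $n\le m$ remain optimal there whenever $s$ is coprime to $m$. We now impose the same requirement for $n>m$.

\begin{definition}[\textbf{Stable RDRP}]
For a linear code $\cD\subseteq\F_q^{m\times n}$, let $\cD^{(s)}\subseteq\F_{q^s}^{m\times n}$ be its span over $\F_{q^s}$. Its stable RDRP is
\[
\widehat K_{M,\mu}(\cD)=\max\{K_{M,\mu}(\cD^{(s)})\mid\gcd(s,m)=1\},
\]
where $K_{M,\mu}(\cD^{(s)})$ is computed over $\F_{q^s}$.
\end{definition}

\begin{proposition}\label{prop stable}
The bounds on $K_{M,\mu}$ in Theorems \ref{theorem main} and \ref{theorem leakage} also hold for $\widehat K_{M,\mu}$, under the same assumptions.
\end{proposition}
\begin{proof}
If $\gcd(s,m)=1$, then $\F_{q^m}\otimes_{\F_q}\F_{q^s}$ is a field. It is cyclic of degree $m$ over $\F_{q^s}$, with generator $\sigma\otimes1$. The code $\cD_\ell^{(s)}$ is the one that Definition \ref{def codes} attaches to this extension, the basis $\alpha_a\otimes1$ and the element $\gamma\otimes1$. The order $o$ is unchanged, so Theorem \ref{theorem main} applies to it.
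\end{proof}

For the converse we use the following standard facts from intersection theory.

\begin{enumerate}
\item[(F1)] Let $X$ be a smooth projective variety over $\F_q$, and let $Z$ be the zero scheme of a section of a vector bundle $\mathcal{E}$ on $X$. The top Chern class of $\mathcal{E}$ is the image of a cycle class on $Z$ \cite[Proposition 14.1]{fulton}. Hence, if $P$ is an integer polynomial in Chern classes of bundles on $X$, then $\int_XP\,c_{\rm top}(\mathcal{E})$ is an integer combination of degrees of closed points of $Z$.
\item[(F2)] Let $x_0,\ldots,x_{r-1}$ be the Chern roots of the dual of the tautological bundle on the Grassmannian $\Gr(r,\ell)$. For a symmetric integer polynomial $f$, the integral of $f(x)$ is the coefficient of $\prod_ax_a^{\ell-r+a}$ in $f(x)\prod_{a<b}(x_b-x_a)$. This is Schubert calculus \cite[Section 14.7]{fulton}, with Schur polynomials written as quotients of alternants.
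\end{enumerate}

We also use the Jacobi--Trudi identity and the hook length formula \cite[Chapter I]{macdonald}.

\begin{theorem}[\textbf{Converse}]\label{theorem converse}
Let $m$ be prime, $0<\mu<n$ and $w(\mu)<m$. Assume that $n\le2m$ or that $\ell=m(n-\mu)$. Then, for every $q$, every linear code $\cD\subseteq\F_q^{m\times n}$ of dimension $\ell$ satisfies
\[
\widehat K_{M,\mu}(\cD)\ge\kappa(\ell,\mu).
\]
\end{theorem}
\begin{proof}
Let $r=\kappa(\ell,\mu)$, let $r'$ be given by (\ref{eq duality}), and put $\delta=\Delta(r,r')\le w(\mu)<m$. If $r=0$ or $r'=0$, the claim follows from (\ref{eq duality}). Assume then that $r,r'\ge1$.

Replacing $(\cD,\mu,r,r')$ by $(\cD^\perp,n-\mu,r',r)$ preserves the assumptions and, by (\ref{eq duality}), the claim. By Lemma \ref{lemma counting}, we may therefore assume that $\mu<m$. If $n\le2m$, then $\lceil r'/m\rceil\le\delta\le w(\mu)\le n-\mu$. If $\ell=m(n-\mu)$, then $r=r'=w(\mu)<m$. In both cases $r'\le m(n-\mu)$, that is, $r\le\ell$.

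\emph{Step 1: A zero scheme.} Let $X=\Gr(r,\cD)\times\Gr(\mu,\F_q^n)$, with tautological bundles $\mathcal{T}$ and $\mathcal{S}$, and let $\mathcal{Q}$ be the quotient of the trivial bundle of rank $n$ by $\mathcal{S}$. The $m$ maps that send a matrix to one of its rows define a section of $\mathcal{E}=\mathcal{T}^\vee\otimes\mathcal{Q}^{\oplus m}$. The $\F_{q^s}$-points of its zero scheme are the pairs $(\cU,\cL)$ with $\cU\subseteq\cD^{(s)}\cap\cV_\cL$. By (F1), it suffices to find $P$ such that $\int_XP\,c_{\rm top}(\mathcal{E})$ is not divisible by the prime $m$.

Let $x_0,\ldots,x_{r-1}$ and $y_0,\ldots,y_{\mu-1}$ be the Chern roots of $\mathcal{T}^\vee$ and $\mathcal{S}^\vee$. Define $H_k(y)$, for $k\in\mathbb{Z}$, by
\[
\sum_kH_k(y)u^k=\prod_i(1-y_iu)^{-m}.
\]
Then $H_k$ represents $c_k(\mathcal{Q}^{\oplus m})$, which is zero unless $0\le k\le m(n-\mu)$, and
\[
c_{\rm top}(\mathcal{E})=\prod_{a=0}^{r-1}\ \sum_{k=0}^{m(n-\mu)}x_a^{m(n-\mu)-k}H_k(y).
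\]
For nonnegative integers $g_0,\ldots,g_{r-1}$ and $f_0,\ldots,f_{\mu-1}$, to be chosen below, take
\[
P=\frac{\det(x_a^{g_b})}{\prod_{a<b}(x_b-x_a)}\cdot\frac{\det(y_i^{f_j})}{\prod_{i<j}(y_j-y_i)}.
\]
Both factors are symmetric integer polynomials. Apply (F2) to the first Grassmannian, using $r'=r-\ell+m(n-\mu)$, and then to the second. We find that $\int_XP\,c_{\rm top}(\mathcal{E})$ is, up to sign, the coefficient of $\prod_iy_i^{n-1-i}$ in
\begin{equation}\label{eq two determinants}
\det\left(H_{r'-a+g_b}(y)\right)_{0\le a,b<r}\cdot\det\left(y_i^{f_j}\right)_{0\le i,j<\mu}.
\end{equation}

\emph{Step 2: Reduction modulo $m$.} Put $Y_i=y_i^m$, and let $h_k$ denote the complete symmetric polynomial of degree $k$. Since $m$ is prime, $(1-y_iu)^{-m}\equiv(1-Y_iu^m)^{-1}\pmod m$. So $H_k(y)\equiv h_{k/m}(Y)$ if $m\mid k$, and $H_k(y)\equiv0$ otherwise.

For $0\le c<m$, let $r_c=\lceil(r-c)/m\rceil$ and $r'_c=\lceil(r'-c)/m\rceil$. These count the integers congruent to $c$ in $[0,r)$ and $[0,r')$, so $\sum_cr_cr'_c=\delta$. For $b=c+mj$, choose
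\[
g_b=c-r'+m(r'_c+j)\ge0.
\]
If $a=\tilde c+mi$ with $0\le\tilde c<m$, then $r'-a+g_b=c-\tilde c+m(r'_c-i+j)$. This is a multiple of $m$ only if $\tilde c=c$. Modulo $m$, the first matrix in (\ref{eq two determinants}) thus splits into blocks indexed by $c$, and its determinant is
\[
\Phi(Y)=\prod_{c=0}^{m-1}\det\left(h_{r'_c-i+j}(Y)\right)_{0\le i,j<r_c}.
\]
By the Jacobi--Trudi identity, the $c$-th factor is the Schur polynomial of the rectangle with $r_c$ rows and $r'_c$ columns. In particular, $\Phi$ is homogeneous of degree $\delta$.

Now choose $f_j=n-1-j-m\beta_j$, for integers
\begin{equation}\label{eq caps}
0\le\beta_j\le\lfloor(n-1-j)/m\rfloor.
\end{equation}
As $\mu<m$, the numbers $n-1-j$ are distinct modulo $m$. Hence only the diagonal term of $\det(y_i^{f_j})$ contributes to the coefficient of $\prod_iy_i^{n-1-i}$ in $\Phi(Y)\det(y_i^{f_j})$. The integral is therefore congruent, up to sign, to the coefficient of $\prod_jY_j^{\beta_j}$ in $\Phi$.

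\emph{Step 3: A coefficient prime to $m$.} Since $\mu<m$, the upper bounds in (\ref{eq caps}) add up to $w(\mu)\ge\delta$. So we can satisfy (\ref{eq caps}) with $\sum_j\beta_j=\delta$.

If $n\le2m$, then all $\beta_j$ are $0$ or $1$. The coefficient of a squarefree monomial in $\Phi$ counts the ways to distribute $\delta$ labels among the rectangles and to arrange them in a standard tableau in each one. By the hook length formula, it is $\delta!$ divided by the product of all hook lengths of these rectangles.

If $\ell=m(n-\mu)$, then $r=r'=\delta<m$ and $\Phi=(\sum_iY_i)^\delta$. The coefficient is $\delta!/\prod_j\beta_j!$.

In both cases the coefficient is a divisor of $\delta!$. As $\delta<m$, it is not divisible by $m$.
\end{proof}

Combining the construction with the converse gives the exact optimum.

\begin{corollary}[\textbf{Optimal stable RDRP}]\label{cor exact}
Let $m$ be prime.
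\begin{enumerate}
\item Let $m<n<2m$ and $q\ge n-m+2$. For all $\ell$ and $\mu$, the minimum of $\widehat K_{M,\mu}(\cD)$ over linear codes $\cD\subseteq\F_q^{m\times n}$ of dimension $\ell$ is $\kappa(\ell,\mu)$. The code $\cD_\ell$ attains it for all $\mu$ simultaneously. For $\ell=m(n-t)$ its value is
\[
m(\mu-t)^++\left\lfloor\frac{\min\{\mu,n-\mu,n-m\}}{|\mu-t|+1}\right\rfloor.
\]
\item Let $n$ be arbitrary, $q>\lambda$ and $w(t)<m$. The minimum of $\widehat K_{M,t}(\cD)$ over linear codes of dimension $m(n-t)$ is $w(t)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In item 1, we have $o\ge2=\lambda$ and $w(\mu)\le n-m<\min\{o,m\}$ for all $\mu$. In both items, the upper bound is Proposition \ref{prop stable}, the lower bound is Theorem \ref{theorem converse}, and the values come from Lemma \ref{lemma counting}. The cases of $0$ and $n$ links are trivial.
\end{proof}

\section{Relation with other existing codes and bounds}

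\subsection{Codes that are linear over the extension field}

We identify $\F_{q^m}^n$ with $\F_q^{m\times n}$ as in Section III.

\begin{proposition}\label{prop extension linear}
Let $n>m$ and $0<t<n$. Every linear code $\cD\subseteq\F_q^{m\times n}$ of dimension $m(n-t)$ has $K_{M,t}(\cD)\ge1$. If $\cD$ is linear over $\F_{q^m}$, then $K_{M,t}(\cD)\ge m$.
\end{proposition}
\begin{proof}
Since $m(n-t)>n(m-t)$, the bound (\ref{eq singleton}) gives $d_R(\cD)\le t$. The spaces $\cV_\cL$ are linear over $\F_{q^m}$, so in the second case $\dim(\cD\cap\cV_\cL)$ is a multiple of $m$.
\end{proof}

Hence, for $n=m+1$ and $q\ge3$, the leakage of one symbol in Theorem \ref{theorem leakage} is optimal among all linear codes, with no stability requirement. For $m<n<2m$ and $q\ge3$, our codes leak strictly less at full rate than every $\F_{q^m}$-linear code.

For $n=2m$ and even $t\le m$, the scheme of \cite{silva,reducible} uses the cartesian product of two Gabidulin codes of length $m$ and codimension $t/2$ over $\F_{q^m}$. A $t$-dimensional space $\cL$ inside the first block shows that it leaks at least $mt/2$ symbols to $t$ links. For $q>n$, our code is MRD with the same parameters and leaks at most $t$ symbols.

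\subsection{The Gilbert--Varshamov bound and random codes}\label{subsec gv}

Recall that the number of $a$-dimensional subspaces of $\F_q^b$ lies between $q^{a(b-a)}$ and $4q^{a(b-a)}$. Let $\cD$ be the kernel of a uniformly random linear map $\F_q^{m\times n}\to\F_q^{mn-\ell}$, and let $r\le m\mu$ and $r'$ be related by (\ref{eq duality}). The expected number of pairs $(\cU,\cL)$ of dimensions $(r,\mu)$ with $\cU\subseteq\cD\cap\cV_\cL$ lies between $q^{\mu(n-\mu)-rr'}$ and $16q^{\mu(n-\mu)-rr'}$. So the most that this count can guarantee is
\begin{equation}\label{eq gv}
rr'\le\mu(n-\mu),\quad\textrm{for }r=K_{M,\mu}(\cD).
\end{equation}
This is what we call the Gilbert--Varshamov bound.

Over an algebraically closed field it cannot be improved. If $m\ge2$ and $\ell^2+n^2\le m\ell n$, then every code of dimension $\ell$ over such a field has $K_{M,\mu}\ge r$ whenever $r\le\ell$ and $rr'\le\mu(n-\mu)$. This is \cite[Proposition 3.4]{reineke}, applied to the $m$ row maps $\cD\to\F^n$.

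By Lemma \ref{lemma counting}, item 3, our inequality (\ref{eq main}) always implies (\ref{eq gv}). At full rate it replaces $\sqrt{t(n-t)}$ by at most $w(t)\le t(n-t)/m$. We now check that random codes really leak as much as the count suggests.

\begin{proposition}\label{prop random}
Let $t\le\min\{m,n-t\}$, and let $\cD$ be random as above, with $\ell=m(n-t)$. If $r$ and $h$ are positive integers with $r+3\le h^2$ and $h\le t$, then
\[
\Pr\left(K_{M,t}(\cD)<r\right)\le64\,q^{r^2-(n-t)(t-h+1)}.
\]
If moreover $t/\sqrt n\to\infty$, then $K_{M,t}(\cD)=(1+o(1))\sqrt{t(n-t)}$ with probability tending to $1$.
\end{proposition}
\begin{proof}
Call an $r$-dimensional subspace $\cU\subseteq\F_q^{m\times t}$ good if $d_R(\cU)>t-h$. There are at most $4q^{(h+m)(t-h)}\le4q^{mt-h^2}$ matrices of rank at most $t-h$. Each nonzero matrix lies in a fraction at most $q^{r-mt}$ of all $\cU$. Since $4q^{r-h^2}\le1/2$, at least half of all $\cU$ are good.

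Let $\mathcal{A}\subseteq\F_q^{t\times(n-t)}$ be an MRD code of distance $h$, so that $\#\mathcal{A}=q^{(n-t)(t-h+1)}$. For $A\in\mathcal{A}$, put $\cU_A=\{(X\mid XA)\mid X\in\cU\}$, and let $\xi_A$ be the number of good $\cU$ with $\cU_A\subseteq\cD$. Then ${\rm E}[\xi_A]\ge q^{-r^2}/2$.

If $A\ne A'$ and $X(A-A')=0$, then $\Rk(X)\le t-h$. Hence $\cU_A\cap\cU'_{A'}=\{0\}$ for good $\cU$ and $\cU'$, and the variables $\xi_A$ and $\xi_{A'}$ are uncorrelated.

Given $\cU$, at most $16q^{j^2+j(r-j)+j(mt-r-j)}=16q^{jmt-j^2}$ spaces $\cU'$ meet it in dimension $r-j$. Conditioned on $\cU_A\subseteq\cD$, each of them satisfies $\cU'_A\subseteq\cD$ with probability $q^{-jmt}$. Thus
\[
{\rm E}[\xi_A^2]\le{\rm E}[\xi_A]\sum_{j\ge0}16q^{-j^2}\le32\,{\rm E}[\xi_A].
\]
By Chebyshev's inequality, $\sum_A\xi_A$ vanishes with probability at most $32/\sum_A{\rm E}[\xi_A]\le64q^{r^2}/\#\mathcal{A}$. For the last claim, take $h=\lceil\sqrt n\rceil$ for the lower bound, and use the expected number of pairs for the upper bound.
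\end{proof}

For example, take $q=256$, $m=101$, $n=104$ and $t=52$. At full rate, every $\F_{q^m}$-linear code leaks at least $101$ symbols to some $52$ links. A random linear code leaks at least $48$, except with probability at most $64q^{-36}$ (take $h=8$). Our code leaks at most $3$, and no linear code has a smaller stable leakage.

\subsection{Codes over a single fixed field}

Theorem \ref{theorem converse} is false if $\widehat K_{M,\mu}$ is replaced by $K_{M,\mu}$, because a code can exploit an extension of degree other than $m$. For instance, let $n=m+1$ and $0<h<m$. The transposed Gabidulin code of dimension $\ell=n(m-h)$ has $K_{M,h}=0$, whereas $\kappa(\ell,h)=1$.

There is also an example at full rate. For $q\ge3$ and $m\ge3$, the Sidon spaces of \cite{roth} are $m$-dimensional subspaces $\mathcal{X}\subseteq\F_{q^{2m}}$ with $\dim(\mathcal{X}\cap\beta\mathcal{X})\le1$ for all $\beta\in\F_{q^{2m}}\setminus\F_q$. The kernel of the multiplication map $\mathcal{X}\otimes_{\F_q}\F_{q^{2m}}\to\F_{q^{2m}}$ is a code with $n=2m$, dimension $m(n-2)$ and $K_{M,2}=1$, whereas $w(2)=2$.

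We do not know how far below $w(t)$ the leakage at full rate can be brought over a single fixed field. We also do not know the optimal stable RDRP when $m$ is composite, or outside the ranges of Theorem \ref{theorem converse}.

\end{document}
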